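# Exact Synthesis of Independent Examples of Hidden Permutation Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees $\mathrm{Poisson}(\lambda N)$ i.i.d. labeled edges of a hidden permutation $\pi$ of $[N]$ and must output $\mathrm{Poisson}(\mu N)$ i.i.d. labeled examples of $\pi^k$. We prove that this is possible with zero error, for every $N$ and every $\pi$, if and only if
$$(1-e^{-\lambda})^k+e^{-k\mu}\ge1.$$
At every density, the optimal rate is exactly $1/k$ of the rate allowed by counting certified iterates. Outside this region, and for every mixture of depths, we determine the number of adaptive queries needed for vanishing error on a uniform permutation, including its leading constant. The upper bound glues paths until the observed and target partitions have the same law. The lower bound counts closed cycles. On the one-batch mixed profile of Wan, Liu, and Hu, we show that independence leaves their threshold unchanged for a uniform permutation, and we find the sharp worst-case threshold. All results are information-theoretic and concern fixed depth.

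## 1 Introduction

A chain of $k$ observed edges of a hidden permutation $\pi$ yields one correct pair $(r,\pi^k(r))$. Wan, Liu, and Hu [1] determined how many passive edges are needed to list $m$ such pairs with the help of one query batch. A correct list need not resemble a random sample, because overlapping chains make certified starts cluster along the cycles of $\pi$. We ask how many *independent* $k$-step examples a sample of one-step examples is worth. The output must have the right law given $\pi$, so that every guarantee proved for i.i.d. $k$-step data applies to it.

Take depth $2$ and about $N$ passive edges. Each edge is observed with probability $p=1-e^{-1}$, so a fraction $p^2$ of the starts are certified. A sample of size $\mu N$ has about $(1-e^{-\mu})N$ distinct starts, and counting therefore allows $\mu$ up to about $0.510$. We show that exact synthesis is possible up to half of this value, about $0.255$. For a uniform permutation, the optimal total-variation error then stays bounded away from both $0$ and $1$ until $\mu\approx0.357$. Beyond that point it tends to $1$.

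The first obstruction comes from short cycles. If the walks of the output cover a whole cycle, the learner must have seen that cycle. Let $c_n$ be the probability that a true sample covers a given $n$-cycle. Passive synthesis then requires $c_n\le p^n$ for all $n$. Queries can make up a deficit, but they close cycles at a rate that no strategy can change (Lemma 4.4). Thus cycles of bounded length, which hold $O(1)$ points in expectation, can force linearly many queries.

The second obstruction comes from long runs. A true sample covers some long intervals of a cycle, and the passive sample must contain at least as many. This accounts for the second transition in the example.

The main work is to show that nothing else obstructs synthesis. The learner sees a collection of paths but not their order, yet its output must be independent even across gaps that it cannot see. Lemma 4.2 gives a gluing operation that raises the probability of closing an $n$-cycle and leaves every other length unaffected. We apply it either to the observed paths or to an imagined target sample, one length at a time, until the two partitions agree in law.

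**Contributions.**

1. **Exact exchange rate and query cost.** Theorem 3.1 gives the optimal adaptive query cost for every mixture of depths. Corollary 3.2 describes the query-free region by $k$ explicit inequalities.
2. **A second threshold from long runs.** Theorem 3.3 locates the point beyond which passive synthesis has error tending to one.
3. **One batch on the mixed profile.** Theorem 5.1 strengthens the upper bound of [1] from a correct list to an i.i.d. sample at the same leading constant. It also gives the sharp worst-case threshold.

**Organization.** Section 2 sets up the model, Section 3 states the results for linear sample sizes, and Section 4 proves them. Section 5 treats one batch. Sections 6 and 7 cover earlier work and open problems. Appendix A contains an algebraic lemma and a small worked check.

## 2 Model and Notation

Fix $k\ge2$. A *depth-$j$ example* is a pair $(r,\pi^j(r))$ whose *start* $r$ is uniform on $[N]$. Its *walk* consists of the edges leaving $r,\pi(r),\dots,\pi^{j-1}(r)$, and it *covers* those edges.

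A sample *at rate $\mu$* has $\mathrm{Poisson}(\mu N)$ independent examples. Equivalently, each start occurs an independent $\mathrm{Poisson}(\mu)$ number of times, and the list is in uniformly random order.

### 2.1 Passive edges, queries, and synthesis

The learner receives passive depth-$1$ examples and may then query values $\pi(x)$. Let $M$ be the set of revealed edges. It splits $[N]$ into closed cycles and maximal paths, where an isolated point counts as a path. An output pair is *certified* if its walk lies in $M$.

**Definition 2.1 (Synthesis).** Fix $\lambda>0$ and $\boldsymbol\mu=(\mu_1,\dots,\mu_k)\in[0,\infty)^k$. On $\mathsf{Syn}(N,\lambda,\boldsymbol\mu)$, the passive sample has rate $\lambda$. The target consists of independent samples of depths $j=1,\dots,k$ at rates $\mu_j$. The error $\mathrm{err}(\pi)$ is the total-variation distance between the output and target laws, both given $\pi$. The *average error* is its mean over uniform $\pi$, and the *worst-case error* is its maximum.

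**Remark 2.2 (Scope of the model).** The learner is computationally unbounded and may use coins of any bias. Queries are adaptive except in Section 5. Zero worst-case error without queries means that the passive sample dominates the target in Blackwell's order [2].

We use the following parameters:
$$p=1-e^{-\lambda},\qquad u_n=\exp\Big(-\sum_{j=1}^k\mu_j\min(j,n)\Big),\qquad v_i=u_{i-1}-u_i\ge0,$$
$$V(z)=1-\sum_{i=1}^kv_iz^i,\qquad -\log V(z)=\sum_{n\ge1}\frac{c_n}{n}z^n. \tag{2.1}$$
Lemma 4.1 shows that $c_n$ is the probability that the target covers every edge of a given $n$-cycle.

### 2.2 Blocks and configurations

A *letter* is a vector in $\mathbb Z_{\ge0}^k$ recording how many examples of each depth start at a vertex. The target writes independent letters on the vertices. Let $P(w)$ be the resulting probability of a word $w$.

**Definition 2.3 (Blocks).** A word of length $n\ge1$ is a *block* if every depth-$j$ example at position $i$ satisfies $i+j\le n$. A block is *irreducible* if no shorter prefix is a block.

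A block written along a revealed path therefore describes certified examples only.

A *weight* $R$ assigns a nonnegative number to each nonempty word. Write $R_n$ for its total on words of length $n$, and set $R(z)=\sum_nR_nz^n$.

**Definition 2.4 (Configurations).** An *$R$-configuration* specifies, on a directed cycle of each length, a random word $w$ and a random set $K$ of vertices called *cuts*. Their joint law is rotation invariant, and for every nonempty $K_0$,
$$\Pr[K=K_0,\ w=w_0]=\prod_I R(w_0|_I).$$
Here $I$ ranges over the arcs left after deleting the edges that leave $K_0$. The *closing probability* $\chi_n$ is $\Pr[K=\emptyset]$ on an $n$-cycle.

We often use the following consequence of Chebyshev's inequality. If each indicator in a sum is independent of all but $O(1)$ others, the variance is at most a constant times the mean, so the sum concentrates when its mean diverges.

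## 3 Main Results

**Theorem 3.1 (Exact query cost).** *Suppose the following:*

- *The depth $k$ and the rates $\lambda,\boldsymbol\mu$ are fixed.*
- *With $p$ and $c_n$ as in Section 2,*
$$\Gamma=\sum_{n\ge1}\frac{(c_n-p^n)_+}{n},\qquad \beta^*=e^{-\lambda}\big(1-e^{-\Gamma}\big).$$

*Then the following hold on $\mathsf{Syn}(N,\lambda,\boldsymbol\mu)$.*

- ***Part 1 (Lower bound).*** *If $0\le\beta<\beta^*$, every learner making at most $\beta N$ adaptive queries has average error bounded away from zero as $N\to\infty$.*
- ***Part 2 (Upper bound).*** *An explicit learner has zero error for every $N$ and every $\pi$. For uniform $\pi$, it makes $(\beta^*+o(1))N$ queries with probability $1-o(1)$. If $\Gamma=0$, it never queries.*

For comparison, a learner could draw its starts independently and query every missing edge of their walks. Since $V(1)=u_k$, its cost per point is
$$e^{-\lambda}(1-u_k)=e^{-\lambda}\big(1-e^{-\sum_nc_n/n}\big).$$
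Optimal use of the passive sample replaces each $c_n$ by $(c_n-p^n)_+$.

**Corollary 3.2 (Exact passive region).** *The following are equivalent for learners without queries:*

1. *Zero worst-case error is attainable for every $N$.*
2. *Average error $o(1)$ is attainable.*
3. *$c_n\le p^n$ for $n=1,\dots,k$.*

*For a single depth $k$ at rate $\mu$, these conditions hold exactly when*
$$\mu\le-\frac1k\log\big(1-(1-e^{-\lambda})^k\big).$$

Counting certified starts gives the same inequality without the factor $1/k$. The exact rate is asymptotic to $\lambda^k/k$ as $\lambda\to0$, and equals $(\lambda-\log k)/k+o(1)$ as $\lambda\to\infty$.

**Theorem 3.3 (Long-run threshold).** *Set $\Lambda=\sum_{i=1}^kv_ip^{-i}$ and $\theta=1-(1-p)u_k$. The following hold for learners without queries.*

- ***Part 1 (Lower bound).*** *For fixed rates with $\Lambda>1$, every learner has average error $1-o(1)$.*
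- ***Part 2 (Upper bound).*** *If $\Lambda\le1$, an explicit learner satisfies, for every $N$ and $\pi$,*
$$1-\mathrm{err}(\pi)\ge\prod_{\text{cycles }C\text{ of }\pi}\big(1-\theta^{|C|/(2k)}\big).$$
*Its average error is at most $1-\prod_{n\ge1}(1-\theta^{n/(2k)})^{1/n}$. This bound is less than one and tends to zero with $\theta$.*

In particular, the error is exponentially small when the rates are fixed, $\Lambda\le1$, and $\pi$ is a single cycle.

**Proof architecture.** The passive sample and the target each define a configuration, and the law of its cuts is determined by its closing probabilities. Gluing raises both sequences to $\max(p^n,c_n)$. Only the gluing of observed paths costs queries. The learner then draws the target word from its conditional law given the cuts. For the converse, a successful learner must close at least $\max(p^n,c_n)/n-o(1)$ cycles of length $n$ in expectation, and we sum over $n$.

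## 4 Proof of the Exact Query Cost and the Passive Thresholds

### 4.1 Closing probabilities and gluing

**Lemma 4.1 (Closing probabilities).** *Every $R$-configuration satisfies the formal identity*
$$1-R(z)=(1-z)\exp\Big(\sum_{n\ge1}\frac{\chi_n}{n}z^n\Big). \tag{4.1}$$
*Moreover:*

1. *The vertices with unobserved outgoing edges are the cuts of a $T$-configuration over a one-letter alphabet, with $T_n=(1-p)p^{n-1}$ and $\chi_n=p^n$.*
2. *The target word, cut at its uncovered edges, is an $F$-configuration, where $F$ is the restriction of $P$ to irreducible blocks. It has $1-F(z)=(1-z)/V(z)$ and $\chi_n=c_n\le(1-u_k)^{\lfloor n/k\rfloor}$.*

*Proof.* An arc of length $i$ can contain a given vertex in $i$ ways. Hence
$$1-\chi_n=[z^n]\frac{zR'(z)}{1-R(z)}=n[z^n]\big(-\log(1-R(z))\big),$$
which gives (4.1). Item 1 holds because edges are observed independently with probability $p$.

A nonempty set of edges is the set of uncovered edges exactly when each remaining arc spells an irreducible block. This gives the configuration in item 2. A random word of length $n$ is a block with probability $u_n$, since depth-$j$ examples are forbidden in its last $\min(j,n)$ positions. Blocks factor uniquely into irreducible blocks, so
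$$\frac1{1-F(z)}=\sum_{n\ge0}u_nz^n=\frac{V(z)}{1-z}.$$
Comparing (2.1) and (4.1) gives $\chi_n=c_n$. Finally, $\lfloor n/k\rfloor$ edges spaced at least $k$ apart are uncovered independently, each with probability $u_k$. ∎

For $0<d\le R_n$, define the operation $\mathrm{Glue}(n,d)$ on an $R$-configuration as follows.

1. Select each arc with exactly $n$ vertices independently with probability $d/R_n$.
2. Give the selected arcs independent uniform times in $[0,1]$.
3. In increasing order of time, each selected arc *fires* unless its predecessor arc has already fired. Firing removes the arc's last vertex from $K$.

The word is unchanged.

**Lemma 4.2 (Gluing).** *$\mathrm{Glue}(n,d)$ produces an $R^+$-configuration with*
$$1-R^+(z)=e^{dz^n}(1-R(z)).$$
*Thus $\chi_n$ increases by $nd$, and all other closing probabilities are unchanged. If $R$ is supported on blocks, so is $R^+$.*

*Proof.* Let $S$ be $d/R_n$ times the restriction of $R$ to length $n$. Selected arcs have weight $S$, and unselected arcs have weight $R-S$.

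Suppose some cut survives. Each new arc is a group $I_1,\dots,I_{i+1}$ of old arcs, of which exactly the first $i\ge0$ fired. The predecessor of $I_1$ did not fire. Therefore:

- $I_1,\dots,I_i$ are selected and have decreasing times;
- $I_{i+1}$ is unselected, or $i\ge1$ and it is selected with a time later than that of $I_i$.

Conversely, suppose a grouping of the old arcs meets these conditions in every group. Induction over the times shows that exactly the designated arcs fire.

The conditions for different groups involve disjoint sets of random variables. The new law therefore has product form, with weight
$$R^+=\sum_{i\ge0}\frac{S^i(R-S)}{i!}+\sum_{i\ge1}\Big(\frac1{i!}-\frac1{(i+1)!}\Big)S^{i+1}.$$
Here weights are multiplied by concatenating words. Substituting $S(z)=dz^n$ gives the stated identity, and (4.1) gives its effect on closing probabilities. The last claim holds because a concatenation of blocks is a block. ∎

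The learner can perform this operation on its revealed paths without knowing their order. To fire a path, it queries the last vertex. The predecessor of a path has fired exactly when the path's first vertex has appeared as an answer.

### 4.2 Posterior uncertainty and the cycle budget

We use the last-fresh-edge bound of [1, Section 4.2]. Let $\pi$ be a uniform completion of a partial injection $M$ with $N>|M|+j$, and suppose the depth-$j$ walk from $r$ is not revealed in $M$. Then, for every $y$,
$$\Pr[\pi^j(r)=y]\le\frac{j(j+1)}{2(N-|M|-j+1)}. \tag{4.2}$$
The bound is stated there for $j\ge2$ and is immediate for $j=1$.

**Lemma 4.3 (No guessing).** *Let $\pi$ be uniform, and suppose a learner leaves $\Omega(N)$ edges unrevealed with probability $1-o(1)$. With probability $1-o(1)$, either some output pair is wrong or all output pairs are certified.*

*Proof.* Given the learner's coins and transcript, $\pi$ is a uniform completion of $M$, even for adaptive queries. Apply (4.2) to the first uncertified output. ∎

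**Lemma 4.4 (Cycle budget).** *Let $\pi$ be uniform and $p+\beta<1$. After the passive sample and at most $\beta N$ adaptive queries, the expected number of cycles in $M$ is at most $-\log(1-p-\beta)+o(1)$.*

*Proof.* Expose the distinct passive edges one at a time, then the newly queried edges, and then all remaining edges. After $i$ exposures there are $N-i$ paths. The next edge leaves the last vertex of one path and enters the first vertex of a uniformly random path. It closes a cycle with probability $1/(N-i)$, whatever the strategy.

For fixed small $\varepsilon>0$, we have $|M|\le(p+\beta+\varepsilon)N$ except with probability $e^{-\Omega(N)}$. Sum $1/(N-i)$ over this range and let $\varepsilon\downarrow0$. ∎

### 4.3 Proof of the exact upper bound

*Proof of Theorem 3.1, Part 2.* Put $\bar c_n=\max(p^n,c_n)$. Call the $T$-configuration *real* and the $F$-configuration *auxiliary*. The auxiliary configuration serves only to define probability laws.

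**Matching the cuts.** We run stages $n=1,2,\dots$. Before stage $n$, both configurations have closing probability $\bar c_i$ for $i<n$. For $i\ge n$, they retain their initial values $p^i$ and $c_i$. Let $\widetilde T$ and $\widetilde F$ be their current weights. By (4.1),
$$\widetilde T_n-\widetilde F_n=\frac{c_n-p^n}{n}.$$
Both coefficients are nonnegative, so the larger is at least $d=|c_n-p^n|/n$. If $c_n>p^n$, apply $\mathrm{Glue}(n,d)$ to the real configuration. If $c_n<p^n$, apply it to the auxiliary one. Lemma 4.2 preserves the invariant.

Stages after $N$ do not affect cycles of length at most $N$, so the learner stops there. Let $\bar T,\bar F$ be the limiting weights. They satisfy $\bar T_n=\bar F_n$ for every $n$. Hence the real and auxiliary cut sets have the same law on every cycle. If $\Gamma=0$, no query has been made.

**Writing the output.** The learner treats the components of $M$ independently.

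- On a path with $n$ vertices, it writes the block $w$ with probability $\bar F(w)/\bar F_n$.
- On a closed $n$-cycle, it draws a word from the auxiliary law on an $n$-cycle conditioned on $K=\emptyset$.

It then lists the corresponding examples in random order. All their labels are known.

These rules give exactly the conditional law of the auxiliary word given its cuts. Gluing never changed that word, so the output letters on each cycle have the target law. Different cycles are independent because firing only involves neighboring arcs. The error is zero.

**Counting queries.** Let $y_n=[z^n](1-\bar T(z))^{-1}$. By (4.1), the $y_n$ are the partial sums of the coefficients of $\exp(-\sum_i\bar c_iz^i/i)$. Lemma 4.1 gives $\sum_i\bar c_i/i=\lambda+\Gamma<\infty$, so $y_n\to y:=e^{-\lambda-\Gamma}$.

On an $n$-cycle, a given vertex is a final cut with probability $y_n$. Two vertices at distance $i$ are both cuts with probability $y_iy_{n-i}$. Thus $\mathbb E|K|=(y+o(1))n$ and $\mathbb E|K|^2=(y^2+o(1))n^2$. For every $\varepsilon>0$, it follows that
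$$\mathbb E\big||K|-yn\big|\le\varepsilon n+O_\varepsilon(1).$$
A uniform permutation has $O(\log N)$ cycles in expectation, so the final number of cuts is $(y+o(1))N$ with probability $1-o(1)$. Initially there are $(e^{-\lambda}+o(1))N$ cuts, and each query removes one. ∎

### 4.4 Proof of the lower bound and the passive region

*Proof of Theorem 3.1, Part 1.* Note that $p+\beta<1$. Suppose the average error tends to zero along a subsequence. Given $\pi$, couple the output with a true target sample so that, overall, they agree with probability $1-o(1)$.

Let $X_n$ count the $n$-cycles covered by the target, and let $Y_n$ count the $n$-cycles in $M$. By Lemma 4.3, $Y_n\ge X_n$ with probability $1-o(1)$. The number of $n$-cycles of $\pi$ has mean $1/n$ and converges in law to $\mathrm{Poisson}(1/n)$ [3]. Hence $X_n$ converges in law to $\mathrm{Poisson}(c_n/n)$, and $\liminf\mathbb EY_n\ge c_n/n$. The passive sample alone gives $\mathbb EY_n\ge p^n/n$.

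Summing over $n$ and applying Lemma 4.4 gives
$$-\log(e^{-\lambda}-\beta)\ge\sum_{n\ge1}\frac{\max(p^n,c_n)}n=\lambda+\Gamma.$$
This says $\beta\ge\beta^*$, a contradiction. ∎

*Proof of Corollary 3.2.* By Theorem 3.1, items 1 and 2 are each equivalent to $\Gamma=0$. Lemma A.1 shows that this is equivalent to item 3.

For a single depth $k$, any one example covers a cycle of length $n\le k$, so $c_n=1-e^{-n\mu}$. Since $p^n+e^{-n\mu}$ decreases with $n$, the inequality for $n=k$ implies the others. ∎

### 4.5 Proof of the long-run threshold

*Proof of Theorem 3.3, Part 2.* Let $A(z)=V(z)/(1-pz)=\sum_na_nz^n$. Since $\Lambda\le1$,
$$a_n=p^n\Big(1-\sum_{i\le\min(n,k)}v_ip^{-i}\Big)\in[0,p^n].$$
Hence $s_n:=T_n/(T_n+a_n)$ lies in $[1-p,1]$.

Consider the following *stopping rule*. Read independent target letters. Whenever the word read so far is a block of length $n$, stop with probability $s_n$. Lemma 4.1 gives $A(1-F)=1-T$, or equivalently
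$$\sum_{i<n}a_iF_{n-i}=a_n+T_n\qquad(n\ge1).$$
By induction, the rule reaches a block of length $n$ and continues with probability $a_n$, and it stops at length $n$ with probability $T_n$.

Let $R$ be the law of the stopped word. On each passive path with $n$ vertices, the learner writes $w$ with probability $R(w)/T_n$. It writes no examples on closed cycles.

Fix a cycle of length $n$. For the analysis, give its vertices true target letters and independent uniform variables $\xi_x\in[0,1]$. When the rule reaches a block of length $i$ ending at $x$, let it stop if $\xi_x\le s_i$. Call a nonempty cut set *consistent* if the rule, started at the beginning of each arc, stops exactly at its end.

The probability that the word is $w_0$ and $K_0$ is consistent equals $\prod_IR(w_0|_I)$. This is also the probability that the learner has cuts $K_0$ and writes $w_0$. Summing over $K_0$ gives
$$\Pr[\text{learner writes }w_0]\ge\Pr[w=w_0\text{ and a consistent cut set exists}].$$

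Suppose some vertex $x$ has an uncovered outgoing edge and $\xi_x\le1-p$. Start just after $x$ and restart the rule after each stop. It must stop on reaching $x$, so a consistent cut set exists. Each vertex has this property with probability at least $1-\theta$, independently for vertices spaced at least $k$ apart. The error on the cycle is therefore at most
$$\theta^{\max(1,\lfloor n/k\rfloor)}\le\theta^{n/(2k)}.$$
Coupling the cycles independently proves the product bound. The average bound follows from Jensen's inequality, since the expected number of $n$-cycles is at most $1/n$. ∎

*Proof of Theorem 3.3, Part 1.* Let
$$\omega_n=[z^n]V(z)^{-1}=1-F_1-\dots-F_n.$$
This is the probability that the examples starting at $n$ consecutive vertices of a long cycle cover all $n$ outgoing edges.

If $\omega_n\le p^n$ for all $n$, then $\sum_{t\ge0}(\sum_iv_iz^i)^t$ converges for $0<z<1/p$, which forces $\Lambda\le1$. We may therefore fix $n$ with $\omega_n>p^n$.

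With probability $1-o(1)$, only $o(N)$ points lie on cycles of length at most $n$. By concentration, the target covers at least $(\omega_n-o(1))N$ walks of depth $n$, while $M$ contains only $(p^n+o(1))N$. Consider the event that all pairs are correct and together cover more than $(\omega_n+p^n)N/2$ such walks. It has probability $1-o(1)$ for the target and, by Lemma 4.3, probability $o(1)$ for the learner. ∎

## 5 One Batch on the Mixed Profile

We now use the access model of [1]. The learner receives exactly $q$ passive examples and submits one nonadaptive batch of at most $b$ queries. The target is exactly $m$ independent depth-$k$ examples.

**Theorem 5.1 (Average and worst-case thresholds).** *Suppose the following:*

- *$k\ge2$ and $0<\delta<\gamma<1$ are fixed, and $m=\lfloor N^\gamma\rfloor$, $h=\lfloor N^\delta\rfloor$, $b=m-h$.*
- *$Q_{k-1}=(mN^{k-2})^{1/(k-1)}$, $Q_k=(hN^{k-1})^{1/k}$, and $Q=\max\{Q_{k-1},Q_k\}$.*
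- *$Q^*=Q$ in the exceptional case $k=2$, $2\gamma=1+\delta$. Otherwise,*
$$Q^*=\max\big\{(k-1)^{1/(k-1)}Q_{k-1},\ k^{1/k}Q_k\big\}.$$

*Then the following hold for every fixed $\varepsilon\in(0,1)$.*

- ***Part 1 (Lower bounds).*** *Every learner has average error $1-o(1)$ if $q\le(1-\varepsilon)Q$, and worst-case error $1-o(1)$ if $q\le(1-\varepsilon)Q^*$.*
- ***Part 2 (Upper bounds).*** *Explicit learners attain average error $o(1)$ if $q\ge(1+\varepsilon)Q$, and worst-case error $o(1)$ if $q\ge(1+\varepsilon)Q^*$.*

Put $\Delta=k\gamma-(k-1)\delta-1$. The ratio $Q_{k-1}/Q_k$ tends to $0$, $1$, or $\infty$ according as $\Delta$ is negative, zero, or positive. Outside the exceptional case,
$$\Delta\le0\quad\Longrightarrow\quad2\gamma<1+\delta\quad\Longrightarrow\quad\frac{m^2\log N}{N}=o(h). \tag{5.1}$$

*Proof of Part 2.* Let $\lambda N$ be $1+\varepsilon/2$ times the relevant threshold. By discarding examples, the learner obtains a passive sample at rate $\lambda$, up to error $o(1)$. Here $p\sim\lambda\to0$. Below, $\eta>0$ is a small constant depending on $\varepsilon$.

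**Average error.** For large $N$, we have $m\le(1-3\eta)Np^{k-1}$ and $h\le(1-3\eta)Np^k$. Also $Np^k=O(h+mp)=o(m)$. Use the profile whose only nonzero rates are
$$\mu_{k-1}=(1+\eta)m/N,\qquad \mu_k=(1-\eta)p^k-p\mu_{k-1}>0.$$
Since $v_i\le\sum_{j\ge i}\mu_j$, we have $\Lambda\le(1-\eta)/(1-p)\le1$. Moreover, $\theta\to0$.

Reverse the passive pairs, apply the learner of Theorem 3.3 to $\pi^{-1}$, and reverse its outputs. Up to average error $o(1)$, this gives independent samples of $\pi^{k-1}$ and $\pi^k$, of total size $(1+\eta+o(1))m$. Call an output *free* if the depth-$k$ walk from its start is passively revealed.

A reversed path with $k+1$ vertices yields a free output if its block has a depth-$k$ example at position $1$ or a depth-$(k-1)$ example at position $2$. Consider two disjoint events for the stopping rule.

- Position $1$ carries a single example, of depth $k$, and positions $2,\dots,k+1$ are empty. This has probability $(1-o(1))\mu_k$.
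- The rule continues past position $1$, which has no depth-$k$ example. Position $2$ carries a single example, of depth $k-1$, and positions $3,\dots,k+1$ are empty. This has probability $(1-o(1))p\mu_{k-1}$.

In either event the rule stops at length $k+1$ with probability at least $1-p$. Dividing by $T_{k+1}$, each such path independently yields a free output with probability at least $1-\eta-o(1)$. There are $(1+o(1))Np^k$ such paths with probability $1-o(1)$.

Shuffle all outputs together and keep the first $m$. Their starts are i.i.d. uniform, up to average error $o(1)$. By hypergeometric concentration, with probability $1-o(1)$ they include at least
$$\frac{1-\eta-o(1)}{1+\eta}Np^k\ge h$$
free outputs. One query completes each of the others.

**Worst-case error.** Outside the exceptional case, $(k-1)m\le(1-3\eta)Np^{k-1}$ and $kh\le(1-3\eta)Np^k$. Take $\mu_{k-1}=(1+\eta)m/N$ and $\mu_k=(1+\eta)h/N$. For $n<k$ and large $N$,
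$$c_n\le n(\mu_{k-1}+\mu_k)\le p^{k-1}\le p^n.$$
Covering a $k$-cycle requires a depth-$k$ example or two depth-$(k-1)$ examples with distinct starts. Thus
$$c_k\le k\mu_k+\binom k2\mu_{k-1}^2.$$
For $k\ge3$, the first term is at most $(1-2\eta)p^k$ and the second is $o(p^k)$. For $k=2$, both are at most $(1-2\eta)p^2$, and one is $o(p^2)$ because $\Delta\ne0$. Hence $c_k\le p^k$.

Corollary 3.2 now produces both samples exactly, for every $\pi$. With probability $1-o(1)$, they contain $h$ examples of depth $k$ and $b$ of depth $k-1$. Keep the first $h$ and the first $b$, and query the endpoints of the latter.

In the exceptional case, take the starts of $m$ randomly chosen passive examples. For every $\pi$, with probability $1-o(1)$, at least $(1-o(1))Np^2$ points $x$ have both $x$ and $\pi(x)$ among the passive starts. The chosen examples therefore include at least $(1-o(1))mp\ge h$ free ones. Query the endpoints of the rest. ∎

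*Proof of Part 1.* **Average error.** The estimates in [1, Section 4.4], combined with the walk-capacity inequality there, give the following for $q\le(1-\varepsilon)Q$. For some constant $c>0$, with probability $1-o(1)$, at most $m-cm$ starts have a revealed depth-$k$ walk if $\Delta\ge0$, and at most $m-ch$ do if $\Delta<0$.

By Markov's inequality, a true sample has at least $m-m^2\log N/N$ distinct starts with probability $1-o(1)$. The claim follows from (5.1) and Lemma 4.3.

**Worst-case error.** If $Q^*\sim Q$, the average bound suffices. Otherwise $Q^*\sim\ell^{1/\ell}Q_\ell$, where either $\ell=k$ and (5.1) applies, or $\ell=k-1\ge2$. Up to error $o(1)$, we may give the learner a larger passive sample with $\lambda N=(1-\varepsilon/2)Q^*$.

Split $[N]$ into cells of size $g=4k\ell$, and make the fewer than $g$ leftover points fixed points. Choose $\pi$ independently on each cell:

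- With a constant probability $f$ chosen below, the cell is *short* and carries a fixed product of $\ell$-cycles.
- Otherwise it is *long* and carries a uniform $g$-cycle.

Given the coins and transcript, the cells remain independent. Each $g$-cycle consistent with the transcript has posterior probability at least $\zeta=(1-f)/(g-1)!$.

Call a cell *blank* if it has at most $k$ revealed edges and no revealed depth-$k$ walk. A blank cell has no closed cycle and at least $k+2$ isolated points. Given an output $(r,y)$ starting in it, extend the revealed walk from $r$ to depth $k$ through isolated points other than $r$ and $y$. Then join all paths into a $g$-cycle. This completion makes the output wrong. Outputs in $\log N$ or more different blank cells are therefore all correct with probability at most $(1-\zeta)^{\log N}=o(1)$.

With probability $1-o(1)$, the starts of a true sample occupy at least $m-m^2\log N/N$ cells. Of these, $(f+o(1))m$ are short and $(1-f+o(1))m$ are long. We show that the nonblank cells and $\log N$ blank cells cannot meet these requirements. All estimates below hold with probability $1-o(1)$.

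*Case $\ell=k$.* Set $f=1-\varepsilon/(4k)$. Here $Np^k\le(1-\varepsilon/2)kh$. At most $b$ cells are queried. Only $o(h)$ cells have more than $k$ passive edges, since their expected number is $O(Np^{k+1})$. The expected number of cells containing a passive depth-$k$ walk is at most
$$Np^k\Big(\frac fk+1-f\Big)\le(1-\varepsilon/4)h.$$
Hence at most $m-\varepsilon h/4+o(h)$ cells are nonblank. By (5.1), this is too few.

*Case $\ell=k-1$.* Set $f=\varepsilon/(8g!)$. Here $Np^\ell\le(1-\varepsilon/2)\ell m$. Ignore the $o(m)$ cells with at least $k$ passive edges. Call a remaining cell *ambiguous* if its passive edges contain neither a cycle nor a path of $k-1$ edges. Let $x_1$ ambiguous cells receive exactly one new query, let $x_2$ receive more, and put $x=x_1+x_2$.

A short cell either contains a passive cycle or is ambiguous. At most $(1-\varepsilon/2)fm+o(m)$ contain a passive cycle. Unqueried ambiguous cells are blank. Given the passive sample, ambiguous cells are short independently, each with probability at most $f/\zeta\le g!f$. The number of nonblank short cells is thus at most
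$$(1-\varepsilon/2)fm+g!fx+o(m).$$
Meeting the short-cell requirement forces
$$x\ge\frac{\varepsilon m}{2g!}-o(m). \tag{5.2}$$

A nonblank long cell must have been queried. If it is ambiguous and received one query, the answer must be the start of a passive edge, since otherwise no path reaches $k$ edges. Given the passive sample and that the cell is long, the answer is uniform over the first vertices of the other paths. This event therefore has probability at most $(k-1)/(g-k)\le1/2$. The number of nonblank long cells is at most
$$(b-x_1-2x_2)+\frac{x_1}2+x_2+o(m)\le m-\frac x2+o(m).$$
Meeting the long-cell requirement forces $x\le2fm+o(m)$, contrary to (5.2).

In both cases the error averaged over this prior is $1-o(1)$, so the same holds for the worst-case error. ∎

## 6 Related Work and Model Boundary

**Recovery of permutation iterates.** The closest work is [1]. It supplies the one-batch model, the scale $Q$, the bound (4.2), and the certificate estimates behind our average lower bound in Section 5. It treats sublinear lists for uniform permutations and names total-variation sampling among the objectives left open. To our knowledge, the exact exchange rate between samples of different depths has not been studied.

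**Comparison of experiments and sample amplification.** Blackwell [2] introduced the order used here. Sample amplification [4, 5] turns a sample into a larger one from approximately the same unknown distribution. Our final step, resampling from a conditional law that does not depend on the unknown object, is the sufficiency principle also used in [5]. The new step is the construction of a common partition law.

**Circular codes and random permutations.** Schützenberger characterized the length distributions of circular codes by counting necklaces, using elimination of words in order of length; see [6, Chapter 7] and the graded version in [7]. Lemma 4.2 is a continuous, randomized form of that elimination, and our stage order follows the same idea. We apply it to two configurations at once and implement one side by queries. The probability $1/(N-i)$ in Lemma 4.4 is the standard observation behind the Feller coupling [3]. A similar independence from strategy underlies the optimality proof for the locker puzzle [8].

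**Domination by product measures.** Liggett, Schonmann, and Stacey [9] compare finitely dependent fields with product measures. Liggett and Steif [10] show that, for stationary downward-FKG processes on $\mathbb Z$, long constant intervals determine which product measures are dominated. The obstruction in Theorem 3.3 is of this kind. A domination coupling, however, may use the order of all sites, which our learner does not know.

| Line of work | Hidden object | Output objective |
|---|---|---|
| Iterate list recovery [1] | uniform permutation | correct pairs at chosen starts |
| Sample amplification [4, 5] | distribution in a class | more samples from that distribution |
| Stochastic domination [9, 10] | none | monotone coupling |
| This paper | uniform or arbitrary permutation | independent examples of iterates |

## 7 Discussion and Open Problems

Exact synthesis is governed by one comparison at each cycle length: the probability of having seen a cycle against the probability of needing it. Summing the deficits gives the optimal query cost. The short cycles responsible for this comparison also produce the constants $(k-1)^{1/(k-1)}$ and $k^{1/k}$ on the mixed profile.

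**Limitations and model boundaries.** The depth is fixed, starts are uniform, and labels are noiseless. Four questions remain.

1. *The intermediate error.* When $\Gamma>0$ and $\Lambda\le1$, the optimal passive average error is bounded away from zero and one. We have not determined whether it converges, or to what value.
2. *A strong converse with queries.* Theorem 3.1 locates the budget for vanishing error. Below which budget must the error tend to one?
3. *Rounds and running time.* The learner attaining $\beta^*$ is adaptive, and we have not analyzed its running time. The one-batch cost at linear sample sizes is open.
4. *Sources of several depths.* If the input contains pairs from both $\pi^2$ and $\pi^3$, its components interleave along the cycles. They are no longer arcs, so Lemma 4.2 does not apply.

## Appendix A: Finite Criterion and a Worked Check

### A.1 Reduction to $k$ inequalities

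**Lemma A.1.** *If $c_n\le p^n$ for $1\le n\le k$, then $\Lambda\le1$ and $c_n\le p^n$ for all $n$.*

*Proof.* The series
$$\frac{V(z)}{1-pz}=\exp\Big(\sum_{n\ge1}\frac{p^n-c_n}{n}z^n\Big)$$
has nonnegative coefficients through degree $k$. Its coefficient of $z^k$ is $p^k(1-\Lambda)$, so $\Lambda\le1$.

Differentiating (2.1) gives $-zV'(z)=V(z)\sum_nc_nz^n$. For $n>k$, induction now yields
$$c_n=\sum_{i=1}^kv_ic_{n-i}\le\Lambda p^n\le p^n.\qquad∎$$

### A.2 The first gluing stage at depth two

Take the single depth $2$, put $\rho=1-e^{-\mu}$, and assume $\rho<p$. Then $F_1=1-\rho$, $F_2=0$, $c_1=\rho$, and $c_2=2\rho-\rho^2$. Stage $1$ glues empty one-letter blocks with $d=p-\rho$, giving
$$F_1^+=1-p=T_1,\qquad F_2^+=d(1-p)+\frac{d^2}2=T_2+\frac{p^2-c_2}{2}.$$
Stage $2$ therefore leaves the real configuration untouched exactly when $p^2+e^{-2\mu}\ge1$, in agreement with Corollary 3.2.
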